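\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate,1]{label={(\roman*)}}

\title{Memory requirements of Tikhonov-Mann-type iterations\\ for countable families of mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many points an iteration must store in order to find a common fixed point of a sequence $(T_n)$ of nonexpansive mappings, when it uses $T_n$ at step $n$. We assume only that $T_nx\to x$ implies that $x$ is a common fixed point. If the differences between consecutive mappings are summable, the Tikhonov-Mann iteration succeeds with a single anchor. We prove that under any weaker summability condition, given by a gauge $\omega(t)=o(t)$, every deterministic coordinate-free method with bounded memory fails, already for orthogonal projections in a Euclidean space. Conversely, a Tikhonov-Mann iteration whose number of anchors grows arbitrarily slowly needs no summability at all, in any complete CAT(0) space. We also find the memory cost of uniform rates of metastability. To have only $O(\eps^{-q})$ fluctuations and residuals larger than $\eps$, it is necessary and sufficient to store $\Theta(\log n)$ points at step $n$ if $q=2$, and $\Theta(\log\log n)$ points if $q>2$. No method achieves $q<2$.
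\end{abstract}

\section{Introduction}

Let $(T_n)$ be a sequence of nonexpansive self-mappings of a real Hilbert space, with a nonempty set $F$ of common fixed points. To approximate the element of $F$ of minimal norm, Bo\c{t} and Meier \cite{BotMei21} proposed the iteration
\begin{align}
x_{n+1}=(1-\lambda_n)\beta_nx_n+\lambda_nT_n(\beta_nx_n), \label{eq:bm}
\end{align}
with parameters $\lambda_n,\beta_n\in(0,1]$. Cheval \cite{Che23} carried it over to geodesic spaces as the \emph{Tikhonov-Mann iteration} with anchor $u$,
\begin{align}
u_n=(1-\beta_n)u+\beta_nx_n,\qquad x_{n+1}=(1-\lambda_n)u_n+\lambda_nT_nu_n. \label{eq:tm}
\end{align}
In \cite{Che24} he computed, in CAT(0) spaces, a \emph{rate of metastability} for \eqref{eq:tm}, that is, a function $\mu$ such that
\[
\forall k\in\N\ \forall f\ \exists n\le\mu(k,f)\ \forall i,j\in[n,f(n)]\ \Big(d(x_i,x_j)\le\frac1{k+1}\Big),
\]
where $f$ ranges over the monotone (nondecreasing) functions $\N\to\N$. Such rates are the usual substitute in proof mining \cite{Koh08} for rates of convergence. For related iterations they can be found in \cite{DinPin23,Sip22} and, most recently, in \cite{DumLeu26}.

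The results of \cite{BotMei21,Che24} require that $\sum_n d(T_{n+1}u_n,T_nu_n)<\infty$, a hypothesis of the kind used in \cite{AKTT07}. They also tie the mappings closely to each other; in \cite{Che24}, all of them have the same fixed points. Even two projections used in alternation are in general not covered. One would like an iteration of the same sort, using $T_n$ at step $n$ and storing only a few points, that works for every family whose asymptotic behaviour determines $F$:
\begin{align}
\text{for all }x,\qquad \lim_{n\to\infty}d(x,T_nx)=0\quad\text{implies}\quad x\in F. \tag{F}\label{eq:F}
\end{align}

The main results of this paper show that there is no such iteration, and determine how much memory is needed instead. They concern all deterministic methods in Hilbert spaces that form linear combinations of stored vectors, with coefficients depending in an arbitrary way on the inner products observed so far (Definition~\ref{def:method}). The \emph{memory} $M(n)$ is the number of vectors stored at step $n$; real numbers are stored for free. This class contains \eqref{eq:bm} with any adaptive rule of this kind for its parameters, as well as the methods of Halpern and Haugazeau and their inertial variants. Write $\Delta_n$ for the uniform distance between $T_{n+1}$ and $T_n$ on the unit ball around a common fixed point. We prove the following.

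\begin{enumerate}
\item \emph{Summability is the limit of bounded memory.} If \eqref{eq:F} holds and $\sum\Delta_n<\infty$, then \eqref{eq:bm} succeeds with memory $1$. If this is relaxed to $\sum\omega(\Delta_n)<\infty$, for any monotone $\omega$ with $\omega(t)=o(t)$ at $0$, then every method with bounded memory fails (Theorem~\ref{thm:bounded}).

\item \emph{Any unbounded memory suffices.} There is a version of \eqref{eq:tm}, with an arbitrarily slowly growing number of anchors, which converges under \eqref{eq:F} alone to the point of $F$ nearest to $u$, in every complete CAT(0) space (Theorem~\ref{thm:upper}).

\item \emph{Rates of metastability have a definite memory cost.} Suppose that we ask for a rate of the form $\mu(k,f)=f^{(O(k^q))}(0)$, uniformly for all families with $d(u,F)\le1$, together with the corresponding bound on the number of large residuals $d(x_n,T_nx_n)$. This is impossible for $q<2$. The memory needed is of order exactly $\log n$ for $q=2$, and exactly $\log\log n$ for each $q>2$ (Theorem~\ref{thm:rates}).
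\end{enumerate}

The closest earlier positive results are the following. Haugazeau's method, in the form given by Bauschke and Combettes \cite{BauCom01}, has bounded memory and needs no summability, but its convergence theorem assumes that the weak cluster points of the iterates lie in $F$. The shrinking projection method \cite{TTK08} retains one half-space for every past step, so its memory grows linearly. Our rule for choosing $\beta_n$ is a metric form of the optimal averaging of quadratic bounds in \cite{DFR18}. Our rule for discarding anchors is adapted from the smooth histograms of Braverman and Ostrovsky \cite{BraOst07}.

On the negative side, divergence examples such as \cite{KopPas17} concern one particular iteration. Memory lower bounds in convex optimization and feasibility \cite{MSSV22,BZJ23,YuBla26} count bits and bound the number of queries needed to reach a given accuracy. Here the obstruction is to convergence itself, in exact arithmetic. Answering a method with new orthogonal directions is a classical device \cite{NemYud83}. The additional step in our proofs is to bend such a run afterwards, while preserving all inner products between vectors that the method held at the same time.

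The lower bounds do not cover methods that are randomized, inspect coordinates, or may call $T_m$ at steps other than $m$. We also leave open whether (i) holds for sequences in which every mapping is repeated infinitely often.

\section{Preliminaries}

In a CAT(0) space $(X,d)$ we write $(1-\lambda)x+\lambda y$ for the point of the geodesic from $x$ to $y$ at distance $\lambda d(x,y)$ from $x$. The only curvature property that we need is the following (see \cite{BriHae99,Koh08}):
\begin{align}
d^2(z,(1-\lambda)x+\lambda y)\le(1-\lambda)d^2(z,x)+\lambda d^2(z,y)-\lambda(1-\lambda)d^2(x,y). \label{eq:cn}
\end{align}

A sequence $(a_n)$ \emph{has $N$ $\eps$-fluctuations} if there are indices $i_1<j_1\le i_2<j_2\le\dots\le i_N<j_N$ with $d(a_{i_l},a_{j_l})>\eps$ for all $l$. The following link with metastability is known; compare \cite{AviRut15,KohSaf14}. As usual, $f^{(N)}$ is the $N$-th iterate of $f$.

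\begin{lemma}\label{lem:fluct}
A sequence $(a_n)$ has at most $N$ $\eps$-fluctuations if and only if, for every monotone $f$, there is $n\le f^{(N)}(0)$ such that $d(a_i,a_j)\le\eps$ for all $i,j\in[n,f(n)]$.
\end{lemma}
\begin{proof}
If there are at most $N$ fluctuations, one of the intervals $[f^{(l)}(0),f^{(l+1)}(0)]$, $0\le l\le N$, contains none. Conversely, let $i_0<j_0\le\dots\le i_N<j_N$ be $N+1$ fluctuations. For $n\le i_N$ put $f(n)=j_l$, where $l$ is least with $i_l\ge n$, and put $f(n)=j_N$ for $n>i_N$. By induction, $f^{(l)}(0)\le i_l$ for $l\le N$. Moreover, $[n,f(n)]$ contains a fluctuation for every $n\le i_N$.
\end{proof}

Throughout, $F$ is the set of common fixed points of the nonexpansive mappings $T_n$. Condition \eqref{eq:F} holds for an arbitrary countable family listed in any order, as long as each member is listed infinitely often. It also holds for the families of \cite{Che24}. These satisfy the inequality
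\[
d(T_nx,T_mx)\le\frac{|\gamma_m-\gamma_n|}{\gamma_n}\,d(x,T_nx)
\]
of \cite{LeuNicSip18} with $\inf\gamma_n>0$, and so $d(x,T_mx)\le(2+\gamma_m/\gamma_n)\,d(x,T_nx)$.

In a Hilbert space we always take the starting point and the anchor to be $0$. Given $p\in F$ with $\|p\|\le1$, we put
\[
\Delta_n=\sup\{\|T_{n+1}x-T_nx\| : \|x-p\|\le1\}.
\]

\begin{proposition}\label{prop:bm}
If \eqref{eq:F} holds and $\sum\Delta_n<\infty$, then \eqref{eq:bm}, with $\lambda_n=\frac12$ and $\beta_n=\frac{n+1}{n+2}$, converges strongly to the element of $F$ of minimal norm.
\end{proposition}
\begin{proof}
Put $u_n=\beta_nx_n$. For these parameters, \cite[Theorem~1]{BotMei21} gives the conclusion under two assumptions: $\sum\|T_{n+1}u_n-T_nu_n\|<\infty$, and $F$ contains the weak limit $x$ of any weakly convergent subsequence of $(x_n)$ along which $x_n-T_nx_n\to0$. The first holds because $x_n$ and $u_n$ remain in the closed unit ball around $p$. On this ball, $(T_n)$ converges uniformly to a nonexpansive mapping $T$. For $x$ as above, the demiclosedness principle gives $Tx=x$, and then \eqref{eq:F} gives $x\in F$.
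\end{proof}

We now define the class of iterations to which the lower bounds apply.

\begin{definition}\label{def:method}
Let $M:\N\to\N\setminus\{0\}$ be monotone. A \emph{method with memory $M$} runs on a sequence $(T_n)$ of self-mappings of a real Hilbert space $H$ as follows. At step $n$ it holds a list $Y_n$ of $M(n)$ vectors, the first of which is the iterate $x_n$. All entries of $Y_0$ are $0$. The method
\begin{enumerate}
\item forms a linear combination $u_n$ of the entries of $Y_n$ and evaluates $T_nu_n$;
\item records the Gram matrix $G_n$ of the list $(Y_n,T_nu_n)$;
\item forms each entry of $Y_{n+1}$ as a linear combination of the entries of $(Y_n,T_nu_n)$.
\end{enumerate}
The coefficients in (i) are functions of $(G_0,\dots,G_{n-1})$, and those in (iii) are functions of $(G_0,\dots,G_n)$. These functions constitute the method. They are arbitrary, but do not depend on $H$ or on $(T_n)$.
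\end{definition}

\begin{definition}
A method is \emph{consistent} if $x_n\to z$ whenever $H$ is finite-dimensional and the $T_n$ are the orthogonal projections onto a decreasing sequence of affine subspaces which is eventually equal to $\{z\}$, with $\|z\|\le1$.

A method has \emph{order $q>0$}, with constant $C\in\N\setminus\{0\}$, if the following hold for every nonexpansive family with a common fixed point of norm at most $1$, and every $\eps\in(0,1]$:
\begin{enumerate}
\item $(x_n)$ has at most $C\eps^{-q}$ $\eps$-fluctuations;
\item $\|x_n-T_nx_n\|>\eps$ for at most $C\eps^{-q}$ indices $n$.
\end{enumerate}
\end{definition}

Consistency only asks that the method find $z$ when it is eventually handed $z$ at every step. A method of order $q$ is consistent, by (ii). By Lemma~\ref{lem:fluct}, (i) amounts to a rate of metastability of the form $f^{(O(k^q))}(0)$. Requirement (ii) excludes methods that ignore most of the mappings.

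\section{Main results}

\subsection{The Tikhonov-Mann iteration with several anchors}

Let $X$ be a CAT(0) space, $u\in X$, and $(T_n)$ a sequence of nonexpansive self-mappings of $X$ with $F\ne\emptyset$. Fix a real number $q\ge2$ and a nonincreasing sequence $(\theta_n)$ in $(0,\frac12]$ which tends to $0$. Put $\psi(t)=2t^{2/q}$.

We define points $x_n$, nondecreasing numbers $c_n$, and sets $A_n\subseteq\{0,\dots,n\}$ which index the stored anchors. Start with $x_0=u$, $c_0=0$ and $A_0=\{0\}$. At step $n$, let
\[
t_n=\max_{m\in A_n}\frac{\max\{0,\ d^2(x_m,x_n)-(c_n-c_m)\}}{2\,d(x_m,x_n)},
\]
with $0/0=0$, and let $m_n$ be the least index attaining the maximum. Put $\beta_n=1-t_n/d(x_{m_n},x_n)$, which lies in $[\frac12,1]$, and
\begin{align}
u_n=(1-\beta_n)x_{m_n}+\beta_nx_n,\qquad x_{n+1}=\tfrac12u_n+\tfrac12T_nu_n,\qquad c_{n+1}=c_n+t_n^2+r_n^2, \label{eq:new}
\end{align}
where $r_n=d(u_n,x_{n+1})$. Note that $d(x_n,u_n)=t_n$, and that
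\begin{align}
d^2(x_m,x_n)\le c_n-c_m+2t_n\,d(x_m,x_n)\qquad\text{for all }m\in A_n. \label{eq:excess}
\end{align}

The \emph{age} of an index $i\le n$ at step $n$ is $a_n(i)=(c_n-c_i)/c_n\in[0,1]$, again with $0/0=0$. For $n\ge1$, the set $A_n$ is obtained from $A_{n-1}\cup\{n\}$ as follows. As long as there are three consecutive elements $i<j<l$ with
\begin{align}
a_n(i)\le\psi(a_n(l)+\theta_n), \label{eq:prune}
\end{align}
delete the middle element of the leftmost such triple. In particular, $0,n\in A_n$.

\begin{lemma}\label{lem:basic}
For all $n\in\N$, $p\in F$ and $i\in A_n$,
\begin{enumerate}
\item $d^2(x_n,p)+c_n\le d^2(u,p)$;
\item $d^2(x_i,x_n)\le10(c_n-c_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The case $n=0$ is trivial. Assume the inequality up to $n$, and put $\alpha=1-\beta_n$, $h=d(x_{m_n},x_n)$ and $g=c_n-c_{m_n}$. Then $\alpha h=t_n$ and $\alpha(h^2-g)=2t_n^2$. By \eqref{eq:cn} and the induction hypothesis for $m_n$ and $n$,
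\[
d^2(u_n,p)\le d^2(u,p)-c_n+\alpha g-\alpha(1-\alpha)h^2=d^2(u,p)-c_n-t_n^2.
\]
Since $d(T_nu_n,p)\le d(u_n,p)$, \eqref{eq:cn} also gives $d^2(x_{n+1},p)\le d^2(u_n,p)-r_n^2$.

(ii) We may assume that $i<n$, so that $i\in A_{n-1}$. Put $g=c_{n-1}-c_i$, $t=t_{n-1}$ and $r=r_{n-1}$. By \eqref{eq:excess}, $d(x_i,x_{n-1})\le t+\sqrt{t^2+g}$. Hence
\[
d(x_i,x_n)\le3\sqrt{t^2+g}+r\le\sqrt{10(t^2+g+r^2)}=\sqrt{10(c_n-c_i)}.\qedhere
\]
\end{proof}

The next lemma says that few anchors are kept, and that every discarded one is represented by a slightly older one.

\begin{lemma}\label{lem:anchors}
For all $n\in\N$,
\begin{enumerate}
\item $|A_n|\le2\lceil\log_2(1/\theta_n)\rceil$, and if $q>2$, then also $|A_n|\le2+2\log_{q/2}\log_2(1/\theta_n)$;
\item for every $m\le n$ there is $i\in A_n$ with $i\le m$ and $a_n(i)\le\psi(a_n(m)+\theta_m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) List $A_n$ as $i_0>\dots>i_r$ and put $s=\lfloor r/2\rfloor$, so that $|A_n|\le2s+2$. Both bounds hold if $s=0$. Otherwise, let $b_l=a_n(i_{2l})$. No remaining triple satisfies \eqref{eq:prune}, so $b_1>\psi(\theta_n)$ and $b_{l+1}>\psi(b_l)$. By induction, $b_s>2^s\theta_n$ and $b_s>2\theta_n^{(2/q)^s}$. As $b_s\le1$, both $s$ and $(q/2)^s$ are smaller than $\log_2(1/\theta_n)$.

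(ii) If $m\in A_n$, take $i=m$, and if $c_n=0$, take $i=0$. Otherwise, let $i<m<l$ with $i,l$ consecutive in $A_n$. They became consecutive through a deletion in the formation of some $A_{n'}$, with $l\le n'\le n$. Therefore
\[
a_{n'}(i)\le\psi(a_{n'}(l)+\theta_{n'})\le\psi(a_{n'}(m)+\theta_m).
\]
With $\alpha=c_{n'}/c_n$, we have $a_n(j)=1-\alpha+\alpha a_{n'}(j)$ for all $j\le n'$. Since $\psi$ is concave and increasing and $\psi(1)\ge1$,
\[
a_n(i)\le(1-\alpha)\psi(1)+\alpha\psi(a_{n'}(m)+\theta_m)\le\psi(a_n(m)+\theta_m).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let $X$ be a CAT(0) space and $(T_n)$ any sequence of nonexpansive self-mappings of $X$ with a common fixed point $p$. Let $K>0$ satisfy $K\ge d(u,p)$, and let $(x_n)$ be generated by \eqref{eq:new}. Then:
\begin{enumerate}
\item $(x_n)$ is Cauchy, and $\sum_nd^2(x_n,T_nx_n)\le8K^2$.
\item If $X$ is complete and \eqref{eq:F} holds, then $(x_n)$ converges to the point of $F$ nearest to $u$.
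\item If $\theta_n=\frac1{(n+1)(n+2)}$, then $(x_n)$ has at most $2(9K/\eps)^q$ $\eps$-fluctuations for every $\eps>0$, and hence has the rate of metastability
\[
\mu(k,f)=f^{(\lceil2(9K(k+1))^q\rceil)}(0).
\]
In this case $|A_n|=O(\log n)$ if $q=2$, and $|A_n|=O(\log\log n)$ if $q>2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:basic}(i), $c_n\le K^2$. By nonexpansiveness, $d(x_n,T_nx_n)\le2t_n+2r_n$. Thus $d^2(x_n,T_nx_n)\le8(c_{n+1}-c_n)$, which gives the bound on the series.

Let $m\le n$, and choose $i$ by Lemma~\ref{lem:anchors}(ii). Deleted indices never return, so $i\in A_m$ as well. Applying Lemma~\ref{lem:basic}(ii) at $m$ and at $n$, we get
\[
d^2(x_m,x_n)\le40(c_n-c_i)=40\,c_na_n(i)\le80\,c_n(a_n(m)+\theta_m)^{2/q}.
\]
Raising to the power $q/2$ and using $c_n\le K^2$ yields
\begin{align}
\Big(\frac{d(x_m,x_n)}{9K}\Big)^q\le\frac{c_n-c_m}{K^2}+\theta_m. \label{eq:holder}
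\end{align}
Since $(c_n)$ converges and $\theta_m\to0$, the sequence is Cauchy.

(ii) Let $x$ be the limit. Then $d(x,T_nx)\le2d(x,x_n)+d(x_n,T_nx_n)\to0$, so $x\in F$. Since $t_n\to0$, \eqref{eq:excess} with $m=0$ gives $d^2(u,x)\le\lim c_n$. By Lemma~\ref{lem:basic}(i), $d^2(x,z)+d^2(u,x)\le d^2(u,z)$ for all $z\in F$.

(iii) Sum \eqref{eq:holder} over the fluctuations and use $\sum\theta_m=1$. The remaining claims follow from Lemmas~\ref{lem:fluct} and~\ref{lem:anchors}(i).
\end{proof}

In a Hilbert space with $u=0$, iteration \eqref{eq:new} is a method in the sense of Definition~\ref{def:method}. Its list $Y_n$ consists of the points $x_i$ with $i\in A_n\setminus\{0\}$, padded with zeros.

\subsection{Runs that a method cannot distinguish}

We turn to the lower bounds. Fix a consistent method with memory $M$. We use a horizon $J$, tolerances $\rho_j$ and an integer $D$, in one of two settings.

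\begin{itemize}
\item[(I)] $M$ is constant, $J=\infty$, $\rho_j=1/(j+1)$ and $D=M+1$.
\item[(II)] The method has order $q$ with constant $C$, the positive integers $J,n^*$ satisfy $2CJ^{q+1}\le n^*$, $\rho_j=1/J$ and $D=M(n^*)+1$.
\end{itemize}

Let $E\subseteq\ell^2$ be the span of the unit vectors $e_0,e_1,\dots$, and let $E_j$ be the span of $e_0,\dots,e_{j-1}$. A \emph{script} is a sequence $\delta=(\delta_0,\delta_1,\dots)$ of positive reals, of length $|\delta|\le J$, with $\sum\delta_j^2\le\frac14$. It may be empty, and in setting (I) it may be infinite. For finite $j\le|\delta|$ put
\[
z_j=\sum_{i<j}\delta_ie_i,\qquad\text{so that }\|z_j\|\le\tfrac12.
\]

The \emph{model run} of $\delta$ is the following run of the method in $\ell^2$. It consists of phases $j<|\delta|$. Phase $j$ starts at step $n_j$, where $n_0=0$, and during it $T_n$ is the constant mapping with value $z_{j+1}$. We let $n_{j+1}$ be the first $n>n_j$ with $\|x_n-z_{j+1}\|\le\rho_{j+1}$. Put
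\[
V_j=\operatorname{span}(Y_{n_j},z_j),\qquad W_j=V_j+\R e_j,
\]
and let $P_j$ and $Q_j$ be the orthogonal projections onto $V_j$ and $W_j$. All of these objects with index $j$ depend only on $\delta_0,\dots,\delta_{j-1}$, so they do not change when the script is extended.

\begin{lemma}\label{lem:model}
Every phase ends. Moreover, $V_j\subseteq E_j$, $V_{j+1}\subseteq W_j$ and $\dim V_j\le D$, and the entries of $Y_n$ lie in $W_j$ for $n_j\le n\le n_{j+1}$.
\end{lemma}
\begin{proof}
We use induction on $j$, starting from $V_0=\{0\}$. The only vector that the method receives in phase $j$ is $z_{j+1}=z_j+\delta_je_j\in W_j$. Hence all vectors formed in this phase lie in $W_j\subseteq E_{j+1}$.

Consider the run in which phase $j$ is prolonged forever. For $i\le j$, let $C_i$ be the affine subspace of $E_{j+1}$ consisting of the vectors whose first $i+1$ coordinates are $\delta_0,\dots,\delta_i$. Then $C_0\supseteq\dots\supseteq C_j=\{z_{j+1}\}$, and the projection onto $C_i$ maps $E_{i+1}$ to $z_{i+1}$. So the prolonged run is also the run, in $E_{j+1}$, in which $T_n$ is the projection onto $C_i$ during phase $i$. By consistency, $x_n\to z_{j+1}$, so $n_{j+1}$ exists. The inclusions follow.

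In setting (II), each $n$ with $n_j<n<n_{j+1}$ has $\|x_n-T_nx_n\|>1/J$ in the prolonged run. Hence $n_{j+1}-n_j\le CJ^q+1$, and all $n_j$ are at most $n^*$. In both settings, $\dim V_j\le M(n_j)+1\le D$.
\end{proof}

For $v\in E_j$ we have $Q_jv=P_jv$ and $\|P_{j+1}v\|\le\|Q_jv\|$. Together with $W_j\subseteq E_{j+1}$, this gives two facts that we use repeatedly:
\begin{align}
&\text{if }v\in E_i,\text{ then }\|Q_jv\|=\|P_jv\|\text{ for }j\ge i,\text{ and this is nonincreasing in }j\ge i; \label{eq:past}\\
&\text{if }v\perp E_i,\text{ then }Q_jv=0\text{ for }j<i. \label{eq:future}
\end{align}

Call a linear map $S$ from $E$ to a Euclidean space $H_1$ \emph{admissible} for $\delta$ if
\[
\|Sv\|\le\tfrac12\|v\|\qquad\text{for all }j<|\delta|\text{ and }v\in W_j.
\]
No bound is required on the rest of $E$. The next lemma turns oscillations of $(Sz_j)$ into oscillations of the iterates on a family with a common fixed point.

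\begin{lemma}\label{lem:bend}
Let $S:E\to H_1$ be admissible for a nonempty script $\delta$. In a Euclidean space $H$ of dimension $D+2+\dim H_1$ there are a unit vector $p$, points $\hat z_j$ of norm at most $\frac12$, and orthogonal projections $T_n$ onto lines through $p$, such that:
\begin{enumerate}
\item for $n_j\le n<n_{j+1}$, the line of $T_n$ passes through $\hat z_{j+1}$, and $T_n0=\hat z_{j+1}$;
\item $\|\hat z_{j+1}-\hat z_j\|=\delta_j$ and $\|\hat z_i-\hat z_j\|\ge\|Sz_i-Sz_j\|$;
\item the iterates $\hat x_n$ of the method on $(T_n)$ satisfy $\|\hat x_{n_j}-\hat z_j\|\le\rho_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $v\in E$ put $a(v)=\sum_{i<|\delta|}\delta_i\langle v,e_i\rangle$, so that $|a(v)|\le\frac12\|v\|$. The quadratic form
\[
\kappa(v)=\|v\|^2-a(v)^2-\|Sv\|^2
\]
is positive definite on every $W_j$. We choose linear isometries $R_j:(W_j,\kappa)\to\R^{D+1}$ recursively, with $R_{j+1}$ extending the restriction of $R_j$ to $V_{j+1}$. This is possible because $\dim W_{j+1}\le D+1$. Let $H=\R\oplus H_1\oplus\R^{D+1}$ and $p=(1,0,0)$, and define
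\[
U_j:W_j\to H,\qquad U_jv=(a(v),Sv,R_jv).
\]
Each $U_j$ is a linear isometry for the usual norm, and $U_{j+1}=U_j$ on $V_{j+1}$. Put $\hat z_0=0$ and $\hat z_{j+1}=U_jz_{j+1}$. As $z_j\in V_j$, we also have $\hat z_j=U_jz_j$, and (ii) follows.

For $v\in W_j$,
\[
\langle p,U_jv\rangle=a(v)=\langle z_{j+1},v\rangle=\langle\hat z_{j+1},U_jv\rangle.
\]
So the nonzero vector $p-\hat z_{j+1}$ is orthogonal to $U_jW_j$. The projection onto the line through $p$ and $\hat z_{j+1}$ therefore maps all of $U_jW_j$ to $\hat z_{j+1}$. Let $T_n$ be this projection for $n_j\le n<n_{j+1}$. If $\delta$ is finite, repeat the last projection forever. This gives (i).

We claim that the lists of the new run are $U_jY_n$ for $n_j\le n\le n_{j+1}$, and that the two runs record the same Gram matrices. Assume this up to a step $n$ of phase $j$. The method chooses the same coefficients in both runs, so it evaluates $T_n$ at $U_ju_n$ and receives $U_jz_{j+1}$. Since $U_j$ is an isometry, it records the same $G_n$, and its next list is $U_jY_{n+1}$. At the end of the phase, $U_jY_{n_{j+1}}=U_{j+1}Y_{n_{j+1}}$. This proves the claim, and (iii) follows.
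\end{proof}

\subsection{Bounded memory is not enough}

We now look for admissible maps $S$ such that $(Sz_j)$ oscillates. The plan is to show that, if there are none, then one can place more and more orthonormal vectors in a single space $V_j$, which contradicts $\dim V_j\le D$.

Fix a \emph{cost function} $w:(0,\infty)\to(0,\infty)$ with $w(t)\ge t^2$, and write $w(\delta)=\sum_jw(\delta_j)$.

\begin{definition}
Let $\sigma'$ be a finite script extending $\sigma$. A \emph{filling of rank $r$ from $\sigma$ to $\sigma'$} is a linear map $\Phi:\R^r\to E$, with values supported in $[|\sigma|,|\sigma'|)$, such that
\[
P_{|\sigma'|}\Phi\text{ is an isometry}\qquad\text{and}\qquad\|Q_j\Phi\|\le5^r\text{ for all }j<|\sigma'|.
\]
Its \emph{drift} is the maximum of $\langle\Phi\alpha,z_{|\sigma'|}\rangle$ over $\|\alpha\|\le1$.

We write $\mathcal F_r(b,\eta,\ell)$ for the following statement, in which $\eta$ and $\ell$ may be infinite. Every finite script $\sigma$ with $w(\sigma)+b\le\frac14$ and $|\sigma|+\ell\le J$ has a finite extension $\sigma'$, with $w(\sigma')\le w(\sigma)+b$ and $|\sigma'|\le|\sigma|+\ell$, for which there is a filling of rank $r$ from $\sigma$ to $\sigma'$ with drift at most $\eta$.
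\end{definition}

The statements $\mathcal F_0(b,\eta,\ell)$ hold trivially, with $\sigma'=\sigma$. No filling has rank $D+1$. Note also that a filling from $\sigma$ to $\sigma'$ is a filling from any initial segment of $\sigma$ to $\sigma'$.

The first of the next two lemmas shows that fillings with small drift yield a filling of higher rank. The second shows that fillings with large drift yield oscillations.

\begin{lemma}\label{lem:rank}
For every integer $N\ge1$,
\[
\mathcal F_r\Big(b,\frac1{4N},\ell\Big)\quad\text{implies}\quad\mathcal F_{r+1}\big(Nb+Nw(1/N),\ \infty,\ N(\ell+1)\big).
\]
\end{lemma}
\begin{proof}
Let $\sigma$ be as in the conclusion. Starting from $\sigma_0=\sigma$ and $s_0=0$, we construct scripts $\sigma_i$, of length $j_i$, and vectors $s_i$ supported in $[j_0,j_i)$. Write $y_i=P_{j_i}s_i$.

Suppose that $1\le i\le N$ and $\|y_{i-1}\|<1$. Append the entry $1/N$ to $\sigma_{i-1}$ and apply the hypothesis to the resulting script. The bounds on $w(\sigma)$ and $|\sigma|$ leave room for $N$ such rounds. We obtain $\sigma_i$ and a filling $\Phi_i$ of rank $r$, supported in $[j_{i-1}+1,j_i)$, with drift at most $1/(4N)$. Put
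\[
\alpha_i=(P_{j_i}\Phi_i)^*P_{j_i}(s_{i-1}+e_{j_{i-1}}),\qquad s_i=s_{i-1}+e_{j_{i-1}}-\Phi_i\alpha_i.
\]
Then $y_i$ is orthogonal to the range of the isometry $P_{j_i}\Phi_i$. By \eqref{eq:past}, $\|\alpha_i\|\le\|y_{i-1}\|+1\le2$.

For $j<j_{i-1}$ we have $Q_js_i=Q_js_{i-1}$, by \eqref{eq:future}. For $j_{i-1}\le j<j_i$ we have $\|Q_js_i\|\le1+1+2\cdot5^r$, by \eqref{eq:past}. Hence, by induction,
\begin{align}
\|Q_js_i\|\le4\cdot5^r\qquad\text{for all }j<j_i. \label{eq:size}
\end{align}
Furthermore,
\[
\langle s_i,z_{j_i}\rangle\ge\langle s_{i-1},z_{j_{i-1}}\rangle+\frac1N-\frac2{4N},\qquad\text{so}\qquad\langle s_i,z_{j_i}\rangle\ge\frac i{2N}.
\]
Since $z_{j_i}\in V_{j_i}$, we also have $\langle s_i,z_{j_i}\rangle=\langle y_i,z_{j_i}\rangle\le\frac12\|y_i\|$. Thus $\|y_i\|\ge i/N$, and the construction stops at some $i\le N$ with $\|y_i\|\ge1$. For this $i$, define
\[
\Phi(\alpha,t)=\Phi_i\alpha+t\,\frac{s_i}{\|y_i\|}\qquad(\alpha\in\R^r,\ t\in\R).
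\]
Then $P_{j_i}\Phi$ is an isometry, and $\|Q_j\Phi\|\le5^{r+1}$ for $j<j_i$ by \eqref{eq:size}. So $\Phi$ is a filling of rank $r+1$ from $\sigma$ to $\sigma_i$.
\end{proof}

\begin{lemma}\label{lem:cancel}
Let $G$ be a positive integer or $\infty$, and let $\eta>0$. Let $\sigma_0,\sigma_1,\dots$ be finite initial segments of a script $\delta$, of lengths $j_0<j_1<\cdots$. Suppose that for each integer $i$ with $1\le i\le(D+1)G$ there is a filling of rank $r$ from $\sigma_{i-1}$ to $\sigma_i$ with drift greater than $\eta$. Then there is an admissible $S:E\to\R$ for $\delta$ such that, for at least $G$ indices $i$,
\[
|Sz_{j_i}-Sz_{j_{i-1}}|\ge\frac{\eta}{2(D+1)5^r}.
\]
\end{lemma}
\begin{proof}
Evaluating the $i$-th filling at a suitable unit vector gives a vector $s_i$, supported in $[j_{i-1},j_i)$, with $\langle s_i,z_{j_i}\rangle>\eta$ and $\|Q_js_i\|\le5^r$ for all $j$. For $j\ge j_i$, the last bound comes from \eqref{eq:past}.

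Divide the indices $i$ into $G$ consecutive groups of size $D+1$, and consider a group $a<i\le b$. Since $\dim V_{j_b}\le D$, there are reals $\alpha_i$ with $\max_{a<i\le b}|\alpha_i|=1$ such that $g=\sum_{a<i\le b}\alpha_is_i$ satisfies $P_{j_b}g=0$. By \eqref{eq:past} and \eqref{eq:future}, $Q_jg=0$ unless $j_a\le j<j_b$, and in that range $\|Q_jg\|\le(D+1)5^r$. Choose such coefficients in every group, and put
\[
Sv=\frac1{2(D+1)5^r}\sum_i\alpha_i\langle s_i,v\rangle\qquad(v\in E).
\]
The sum is finite for each $v$. On a given $W_j$ at most one group contributes, so $S$ is admissible. The required inequality holds whenever $|\alpha_i|=1$.
\end{proof}

We can now prove the impossibility result.

\begin{theorem}\label{thm:bounded}
Let $\omega:[0,\infty)\to[0,\infty)$ be monotone, with $\omega(t)/t\to0$ as $t\to0$. For every method with constant memory $M$ there is a sequence $(T_n)$ of orthogonal projections onto affine subspaces of a Euclidean space such that:
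\begin{enumerate}
\item $F=\{p\}$ with $\|p\|\le1$, and \eqref{eq:F} holds;
\item $\sum_n\omega(\Delta_n)<\infty$;
\item the iterates of the method do not converge to $p$.
\end{enumerate}
If the method is consistent, one can take projections onto lines in $\R^{M+4}$, with iterates that do not converge at all.
\end{theorem}
\begin{proof}
If the method is not consistent, a sequence witnessing this satisfies (i)--(iii), because $\omega(0)=0$. So let it be consistent. We work in setting (I), with $w(t)=t^2+\omega(8t)$. Note that $Nw(1/N)\to0$ as $N\to\infty$.

We claim that there are an infinite script $\delta$ with $w(\delta)\le\frac14$ and an admissible $S:E\to\R$ such that $(Sz_j)$ is not Cauchy. Suppose not. We show by induction on $r$ that $\mathcal F_r(b,\eta,\infty)$ holds for all $b,\eta>0$. For $r=D+1$ and the empty script, this is a contradiction.

Assume the statement for $r$. By Lemma~\ref{lem:rank} with $N$ large, $\mathcal F_{r+1}(b,\infty,\infty)$ holds for every $b>0$. Let $b,\eta>0$, and let $\sigma_0$ be a finite script with $w(\sigma_0)+b\le\frac14$. For $i=1,2,\dots$ choose an extension $\sigma_i$ of $\sigma_{i-1}$, of additional cost at most $2^{-i}b$, and a filling of rank $r+1$ from $\sigma_{i-1}$ to $\sigma_i$. The extensions are proper, since the rank is positive. If all these fillings had drift greater than $\eta$, Lemma~\ref{lem:cancel} with $G=\infty$, applied to the union of the $\sigma_i$, would contradict our supposition. So one of them has drift at most $\eta$, and it is a filling from $\sigma_0$ to $\sigma_i$. This completes the induction and proves the claim.

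Apply Lemma~\ref{lem:bend} to $\delta$ and $S$. The space has dimension $D+3=M+4$. The sequence $(\hat z_j)$ is not Cauchy, and since $\rho_j\to0$, neither is $(\hat x_n)$. This proves (iii).

Put $\nu_j=(p-\hat z_j)/\|p-\hat z_j\|$. In phase $j$ we have $T_nx=p+\langle x-p,\nu_{j+1}\rangle\nu_{j+1}$. As $\|p-\hat z_j\|\ge\frac12$, we get $\|\nu_{j+1}-\nu_j\|\le4\delta_j$. Hence $\Delta_n\le8\delta_j$ if $n+1=n_j$, and $\Delta_n=0$ for all other $n$. So (ii) follows from $w(\delta)\le\frac14$.

Finally, suppose that $T_nx\to x$ for some $x\ne p$. Then the vectors $\nu_j$ converge, up to signs, to $(x-p)/\|x-p\|$, and therefore $(T_n0)$ converges. This is impossible, because $T_n0=\hat z_{j+1}$ in phase $j$. This proves (i).
\end{proof}

\begin{corollary}
There is a method with memory $M$ that converges to a common fixed point for every nonexpansive family satisfying $F\ne\emptyset$ and \eqref{eq:F} if and only if $M$ is unbounded.
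\end{corollary}
\begin{proof}
A bounded memory can be padded to a constant one, and then Theorem~\ref{thm:bounded} applies. If $M$ is unbounded, use Theorem~\ref{thm:upper}(ii) with $\theta_n=2^{-\lceil M(n)/2\rceil}$. By Lemma~\ref{lem:anchors}(i), $|A_n\setminus\{0\}|\le M(n)$.
\end{proof}

\subsection{The memory cost of a rate of metastability}

It remains to show that the numbers of anchors in Theorem~\ref{thm:upper}(iii) have the least possible order. For $q>2$ we use a finite version of the preceding argument.

\begin{proposition}\label{prop:loglog}
If a method with memory $M$ has order $q$, then
\[
\liminf_{n\to\infty}\frac{M(n)}{\ln\ln n}\ge\frac1{\ln(6\lceil q\rceil+8)}.
\]
\end{proposition}
\begin{proof}
We may assume that $q$ is an integer. We work in setting (II), with $w(t)=t^2$. Define integers
\[
B_{D+1}=C+2(D+1)5^{D+1},\qquad B_r=B_{r+1}^{6q+8}\quad(0\le r\le D),\qquad\ell_r=B_0/B_r.
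\]
We claim that $J<B_0$. Suppose that $J\ge B_0$. We prove $\mathcal F_r(1/B_r,1/B_r,\ell_r)$ for $r\le D+1$ by induction. For $r=D+1$ and the empty script, this is a contradiction.

Assume the statement for some $r\le D$. Put $B=B_{r+1}$, $N=B^{3q+4}$, $G=B^{3q+1}$ and $R=(D+1)G$. Since $B_r=N^2\ge4N$ and $\ell_r\ge1$, Lemma~\ref{lem:rank} gives $\mathcal F_{r+1}(2/N,\infty,2N\ell_r)$. Since $2R\le B^{3q+2}$, we have
\[
R\cdot\frac2N\le\frac1B\qquad\text{and}\qquad R\cdot2N\ell_r\le\ell_{r+1}.
\]
So, from any script $\sigma_0$ with $w(\sigma_0)+1/B\le\frac14$ and $|\sigma_0|+\ell_{r+1}\le J$, we can construct $R$ successive fillings of rank $r+1$, within the permitted cost and length. It suffices to show that one of them has drift at most $1/B$.

If none has, Lemma~\ref{lem:cancel} gives $G$ increments of $(Sz_j)$ of size at least $B^{-2}$. We have $B^{-2}-2/J>B^{-3}$, because $J\ge B^3$ and $B>3$. By Lemma~\ref{lem:bend}, some run with a common fixed point of norm $1$ then has $G$ $B^{-3}$-fluctuations. Hence $B^{3q+1}\le CB^{3q}$, contrary to $B>C$. This proves the claim.

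Now let $n^*\to\infty$ and take $J=\lfloor(n^*/(2C))^{1/(q+1)}\rfloor$. The inequality $J<B_0$ gives
\[
\ln\ln n^*\le D\ln(6q+8)+O(\ln D),
\]
where $D=M(n^*)+1$. The result follows.
\end{proof}

For $q=2$ the bound is exponentially larger and needs a different argument. If $D$ is a small multiple of $\log J$, there is a long range of time scales about which the method remembers very little. At such a scale we can magnify many increments at once, using a vector-valued $S$.

\begin{proposition}\label{prop:log}
If a method with memory $M$ has order $2$, then $\liminf_{n\to\infty}M(n)/\ln n>0$.
\end{proposition}
\begin{proof}
We work in setting (II), with $J=2^h$ and the script consisting of $J$ entries $1/(2\sqrt J)$. Fix an integer $b$ with $2^b>2^{14}C$. We show that
\begin{align}
h<b+32\cdot4^b(D+1). \label{eq:h}
\end{align}
Taking the largest $h$ with $2C\cdot2^{3h}\le n^*$ then proves the proposition. Suppose that \eqref{eq:h} fails.

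\smallskip
\emph{Step 1: choice of a scale.} A \emph{dyadic interval of level $l$} is a set of indices $I=[a2^l,(a+1)2^l)\subseteq[0,J)$, with $a\in\N$. Put $t(I)=(a+2)2^l$ and
\[
m(I)=\sum_{j\in I}\|Q_{t(I)}e_j\|^2\quad\text{if }t(I)<J,\qquad m(I)=0\quad\text{otherwise}.
\]
Let $\bar m_l$ be the average of $m(I)$ over the $2^{h-l}$ intervals of level $l$, and let $\bar m_l=0$ for $l>h$.

Let $I$ have level $l\ge1$, with $t(I)<J$, and let $t$ be one of the $2^{l-1}$ integers with $t(I)-2^{l-1}<t\le t(I)$. For $j\in I$ we have $2^{l-1}<t-j\le2^{l+1}$, and $\|Q_{t(I)}e_j\|\le\|Q_te_j\|$ by \eqref{eq:past}. Summing over $I$, $t$ and $j$, we obtain
\[
\frac J2\,\bar m_l\le\sum_{t<J}\ \sum_{j:\ 2^{l-1}<t-j\le2^{l+1}}\|Q_te_j\|^2.
\]
Each pair $(t,j)$ occurs for at most two values of $l$, and $\sum_j\|Q_te_j\|^2=\dim W_t\le D+1$. Hence $\sum_{l\ge1}\bar m_l\le4(D+1)$, and so
\[
\sum_{l=1}^{h-b}\sum_{i\ge0}(3/4)^i\,\bar m_{l+i}\le16(D+1).
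\]
As \eqref{eq:h} fails, we can fix $l$ with $1\le l\le h-b$ such that
\begin{align}
\sum_{i\ge0}(3/4)^i\,\bar m_{l+i}\le\tfrac12\,4^{-b}. \label{eq:scale}
\end{align}

\emph{Step 2: a large subspace.} Call the $N=2^{h-l-b}$ intervals of level $l+b$ \emph{blocks}, and let $Z$ be the $N$-dimensional span of their indicator vectors. Write $v_I$ for the restriction of $v$ to $I$, and put $\gamma_i^2=2^{-b}(2/3)^i$ with $\gamma_i>0$.

Let $I$ have level $l+i$, where $i\ge0$, and let $t(I)<J$. The operator $v\mapsto Q_{t(I)}v_I$ has squared Hilbert--Schmidt norm $m(I)$, so at most $m(I)/\gamma_i^2$ of its singular values exceed $\gamma_i$. Requiring $v$ to be orthogonal to the corresponding right singular vectors ensures that
\begin{align}
\|Q_{t(I)}v_I\|\le\gamma_i\|v_I\|. \label{eq:sv}
\end{align}
By \eqref{eq:scale}, the number of linear conditions imposed for all such $I$ is at most
\[
\sum_{i\ge0}\frac{2^{h-l-i}\,\bar m_{l+i}}{\gamma_i^2}=N\,4^b\sum_{i\ge0}(3/4)^i\,\bar m_{l+i}\le\frac N2.
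\]
They therefore define a subspace $L\subseteq Z$ with $\dim L\ge N/2$.

\smallskip
\emph{Step 3: $L$ is nearly orthogonal to every $W_t$.} Fix $t<J$ and $v\in L$. Call a dyadic interval $I$ of level at least $l$ \emph{old} if $t(I)\le t$. The old intervals of level $l$ cover all but at most $2^{l+1}$ indices of $[0,t]$. Hence so do the maximal old intervals, which are pairwise disjoint. If $[a2^{l'},(a+1)2^{l'})$ is a maximal old interval, then its parent is not old, and thus $(a+2)2^{l'}\le t<(a+4)2^{l'}$. So there are at most two maximal old intervals of each level.

Since $v$ is constant on blocks, the square of each of its coordinates is at most $2^{-l-b}\|v\|^2$. The coordinates beyond $t$ do not affect $Q_tv$. By \eqref{eq:past}, \eqref{eq:sv} and the Cauchy--Schwarz inequality,
\[
\|Q_tv\|\le\Big(2\sum_{i\ge0}\gamma_i^2\Big)^{1/2}\|v\|+\big(2^{l+1}2^{-l-b}\big)^{1/2}\|v\|\le4\cdot2^{-b/2}\|v\|.
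\]
Let $\Pi$ be the orthogonal projection onto $L$. Then $\|\Pi Q_t\|=\|Q_t\Pi\|\le4\cdot2^{-b/2}$ for all $t<J$, so $S=\frac18\,2^{b/2}\,\Pi$ is admissible.

\smallskip
\emph{Step 4: too many fluctuations.} For a block $I=[i,j)$ put $g_I=z_j-z_i$. These vectors form an orthogonal basis of $Z$, and $\|g_I\|=1/(2\sqrt N)$. The $N$ ratios $\|\Pi g_I\|^2/\|g_I\|^2$ lie in $[0,1]$ and have sum $\dim L\ge N/2$. So at least $N/3$ of them are at least $\frac14$. For those blocks,
\[
\|Sz_j-Sz_i\|\ge2\eps,\qquad\text{where }\eps=\frac{2^{b/2}}{64\sqrt N}.
\]
Admissibility gives $\|Sz_j\|\le\frac14$ for all $j$, so $\eps\le1$. Also $\eps\ge1/(64\sqrt J)>2/J$, as $h>14$. By Lemma~\ref{lem:bend}, some run with a common fixed point of norm $1$ has at least $N/3$ $\eps$-fluctuations. Therefore $N/3\le C\eps^{-2}=2^{12-b}CN$, which contradicts the choice of $b$.
\end{proof}

Together with Theorem~\ref{thm:upper}, these propositions settle every order $q$.

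\begin{theorem}\label{thm:rates}
Let $q>0$.
\begin{enumerate}
\item If $q<2$, no method has order $q$, whatever its memory.
\item There is a method of order $2$ with memory $O(\log n)$, and every method of order $2$ has memory $\Omega(\log n)$.
\item If $q>2$, there is a method of order $q$ with memory $O(\log\log n)$, and every method of order $q$ has memory $\Omega(\log\log n)$.
\end{enumerate}
The upper bounds are attained by \eqref{eq:new} in all CAT(0) spaces. The lower bounds hold even if the order is required only for orthogonal projections onto affine subspaces of Euclidean spaces.
\end{theorem}
\begin{proof}
(i) Consider a method of order $q$. In setting (II), take the script consisting of $J>64$ entries $1/(2\sqrt J)$, and apply Lemma~\ref{lem:bend} with $S=0$. For all $j<J$,
\[
\|\hat x_{n_{j+1}}-\hat x_{n_j}\|\ge\frac1{2\sqrt J}-\frac2J>\frac1{4\sqrt J}.
\]
Hence $J\le C(4\sqrt J)^q$ for all large $J$, which forces $q\ge2$.

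The upper bounds in (ii) and (iii) follow from Theorem~\ref{thm:upper}(i) and (iii), with $K=1$. The lower bounds are Propositions~\ref{prop:log} and~\ref{prop:loglog}. Their proofs use the order of the method only for the projections in Lemmas~\ref{lem:model} and~\ref{lem:bend}.
\end{proof}

\end{document}
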